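# A Short Proof of Function Approximation by Random Neural Networks with a Bounded Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelenbe, Mao and Li showed that two extensions of the random neural network (GNN), the bipolar GNN (BGNN) and the clamped GNN (CGNN), approximate every continuous function on $[0,1]^s$ using at most $s$ hidden layers. We give a short constructive proof from Weierstrass' theorem, one identity of elementary calculus, and one explicit network. The same network serves both models, and it has a single hidden layer for every $s$.

## 1 Introduction

Gelenbe's random neural network [1] consists of neurons which exchange excitatory and inhibitory spikes. Its weights are non-negative rates, the total weight leaving a neuron is limited by that neuron's firing rate, and each neuron responds with a ratio of two flows. An approximation theorem for this model has to respect all three constraints.

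Gelenbe, Mao and Li proved in [5] that the BGNN and the CGNN are universal approximators. In [6, Theorems 9 and 11] they showed that $s$ hidden layers suffice for functions of $s$ variables. Their argument starts from a polynomial in the quantities $1/(1+x_i)$, replaces powers by simple fractions through an induction, and builds a cascade of up to $s$ neurons for each product of simple fractions. The clamped case needs a further rearrangement of signs. Yin [7, Section III] reports a later constructive proof of universality. We know that proof only from this summary, which does not give its depth, so we compare our argument with [6] and claim no priority for the depth bound itself.

The simplification offered here is that the network never has to multiply. A neuron inhibited by all the inputs at once computes $1/(2+w\cdot X)$, and these functions already span a dense subspace. If the same inputs also excite the neuron, it computes $1-1/(2+w\cdot X)$, which disposes of negative coefficients. This removes the partial fractions, the cascades, the preliminary one-variable theory, and the need for separate constructions for the two models.

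Several ingredients are borrowed. Obtaining monomials by differencing with respect to the weights is a standard device for conventional networks, used by Leshno, Lin, Pinkus and Schocken [3] and by Mhaskar [4]; see also [9]. The output neuron with equal excitatory and inhibitory weights comes from [6, Lemma 3]. Trading a negative term for its complement and a constant appears, in another form, in [6, Theorems 5 and 6]. We prove what we need of each, and the only approximation result we assume is Weierstrass' theorem.

Section 2 recalls the models. Section 3 proves two lemmas, from which Section 4 deduces the theorems. Section 5 concludes, and the Appendix justifies three side remarks on the size of the network.

## 2 The GNN and its Bipolar and Clamped Extensions

Neuron $j$ of a GNN has a firing rate $r(j)>0$. It receives exogenous excitatory and inhibitory spikes at rates $\Lambda(j)\ge0$ and $\lambda(j)\ge0$. The weights are $\omega^\pm(i,j)=r(i)p^\pm(i,j)$, where $p^+(i,j)$ and $p^-(i,j)$ are the probabilities that a spike from $i$ excites or inhibits $j$. Spikes may also leave the network, so non-negative weights are admissible exactly when

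$$\sum_j\,[\omega^+(i,j)+\omega^-(i,j)]\le r(i)\quad\text{for every } i. \tag{1}$$

The stationary excitation probabilities $q_j$ and average potentials $A_j$ are given by [1]

$$q_j=\frac{\lambda^+(j)}{r(j)+\lambda^-(j)},\qquad A_j=\frac{q_j}{1-q_j}, \tag{2}$$

where

$$\lambda^+(j)=\Lambda(j)+\sum_i q_i\,\omega^+(i,j),\qquad \lambda^-(j)=\lambda(j)+\sum_i q_i\,\omega^-(i,j).$$

Our networks are feedforward: each connection goes from a layer to a later one, so (2) determines the $q_j$ layer by layer. As in [6], the input $X=(x_1,\dots,x_s)\in[0,1]^s$ enters through $s$ neurons with $\Lambda(i)=x_i$, $\lambda(i)=0$ and $r(i)=1$, so that $q_i=x_i$.

All our other neurons will satisfy the stability condition $q_j<1$ on the whole cube. If strict stability is also wanted at $x_i=1$, double the input firing rates and keep the probabilities $p^\pm$. This halves each input's $q_i$ and changes no flow $q_i\omega^\pm(i,j)$.

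### 2.1 The BGNN and CGNN Models

The BGNN [2] admits *negative* neurons alongside the *positive* ones described above. For a negative neuron whose incoming connections all come from positive neurons, (2) is replaced by

$$q_j=\frac{\lambda^-(j)}{r(j)+\lambda^+(j)},\qquad A_j=\frac{-q_j}{1-q_j}. \tag{3}$$

The output layer of the BGNN consists of a positive neuron $(O,+)$ and a negative neuron $(O,-)$, and its output is $y(X)=A_{O,+}+A_{O,-}$.

The CGNN is an ordinary GNN with one output neuron $O$, together with a real *clamping constant* $c$. Its output is $y(X)=A_O+c$.

## 3 Technical Premises

Put $g(t)=1/(2+t)$, and let $V$ be the vector space of all functions on $[0,1]^s$ of the form

$$F(X)=\sum_{j=1}^N a_j\,g(w_j\cdot X),\qquad N\ge1,\quad a_j\in\mathbb R,\quad w_j=(w_{j1},\dots,w_{js})\in[0,1]^s. \tag{4}$$

**Lemma 1.** *Every continuous $f:[0,1]^s\to\mathbb R$ is a uniform limit of functions in $V$.*

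**Proof:** By Weierstrass' theorem, $f$ is a uniform limit of polynomials. Since $V$ is a vector space containing $1=2g(0)$, it suffices to approximate a monomial $M(X)=x_{i_1}\cdots x_{i_n}$, where $n\ge1$ and indices may repeat.

For $0<h\le1/n$, integration in one variable at a time gives

$$\int_0^{hx_{i_1}}\!\!\cdots\int_0^{hx_{i_n}} g^{(n)}(t_1+\dots+t_n)\,dt_n\cdots dt_1=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\,g\Big(h\sum_{k\in S}x_{i_k}\Big). \tag{5}$$

Let $F_h(X)$ be this quantity divided by the non-zero constant $h^ng^{(n)}(0)$. The right side shows that $F_h\in V$. On the left side, the box of integration has volume $h^nM(X)$, and $t=t_1+\dots+t_n$ lies in $[0,nh]$. Since $g^{(n)}(t)/g^{(n)}(0)=(1+t/2)^{-n-1}$, we obtain

$$(1+nh/2)^{-n-1}M(X)\le F_h(X)\le M(X).$$

As $0\le M\le1$, it follows that $F_h\to M$ uniformly when $h\to0$. **Q.E.D.**

The second lemma realizes each member of $V$ exactly, up to an additive constant.

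**Lemma 2.** *For every $F$ of the form (4) there are a constant $C\ge0$ and a feedforward GNN, with one hidden layer of $N$ neurons and one output neuron $O$, such that $A_O=F(X)+C$ on $[0,1]^s$.*

**Proof:** Choose $\delta>0$ so that $2\delta|a_j|\le1/N$ for all $j$. With $i$ ranging over the input neurons and $j$ over the hidden neurons, set:

- $\Lambda(j)=1/(2N)$ and $r(j)=1/N$;
- $\omega^-(i,j)=w_{ji}/(2N)$, and also $\omega^+(i,j)=w_{ji}/(2N)$ if $a_j<0$;
- $\omega^+(j,O)=\omega^-(j,O)=\delta|a_j|$ and $r(O)=\delta$.

All remaining weights and exogenous rates are zero, apart from the inputs $\Lambda(i)=x_i$. The weights leaving an input neuron total at most $1$, and those leaving a hidden neuron total at most $1/N$, so (1) holds. By (2),

$$q_j=\begin{cases}\dfrac{1}{2+w_j\cdot X}=g(w_j\cdot X)&\text{if } a_j\ge0,\\[3mm] \dfrac{1+w_j\cdot X}{2+w_j\cdot X}=1-g(w_j\cdot X)&\text{if } a_j<0,\end{cases} \tag{6}$$

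and in both cases $0<q_j<1$. Put $G=\sum_j|a_j|q_j\ge0$ and $C=\sum_{a_j<0}|a_j|$. Then (6) gives $G=F(X)+C$, while (2) gives

$$q_O=\frac{\delta G}{\delta+\delta G}=\frac{G}{1+G}<1,\qquad A_O=G.$$

**Q.E.D.**

## 4 Approximation of Continuous Functions of $s$ Variables

Since one hidden layer is within the allowance of $s$, the following statements contain Theorems 9 and 11 of [6], respectively.

**Theorem 1.** *Let $f:[0,1]^s\to\mathbb R$ be continuous and let $\epsilon>0$. Some feedforward BGNN with $s$ inputs, one hidden layer, one positive output neuron and one negative output neuron satisfies*

$$\sup_{X\in[0,1]^s}|f(X)-(A_{O,+}+A_{O,-})|<\epsilon.$$

**Theorem 2.** *Let $f:[0,1]^s\to\mathbb R$ be continuous and let $\epsilon>0$. Some feedforward CGNN with $s$ inputs, one hidden layer, one output neuron and a clamping constant $c$ satisfies*

$$\sup_{X\in[0,1]^s}|f(X)-(A_O+c)|<\epsilon.$$

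**Proof of Theorems 1 and 2:** Lemma 1 gives $F\in V$ with $\sup|f-F|<\epsilon$, and Lemma 2 gives a network with $A_O=F+C$. For Theorem 2, take $c=-C$.

For Theorem 1, let $(O,+)$ be $O$, and add an unconnected negative neuron $(O,-)$ with $\Lambda(O,-)=0$, $\lambda(O,-)=C$ and $r(O,-)=1+C$. By (3), $q_{O,-}=C/(1+C)<1$ and $A_{O,-}=-C$. In both cases the output is $F$. **Q.E.D.**

This completes the proof of the main result. The following remarks, proved in the Appendix, describe the size of the network.

**Remark 1 (Prescribed Depth).** *Both theorems hold with exactly $L$ hidden layers for any $L\ge1$, and in particular for $L=s$.*

**Remark 2 (Least Depth).** *Neither theorem holds without a hidden layer.*

**Remark 3 (Width).** *If a polynomial $P$ of total degree at most $m$, where $m\ge1$, satisfies $\sup|f-P|<\epsilon$, then $\binom{m+s}{s}$ hidden neurons suffice in both theorems.*

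The count in Remark 3 agrees with the one obtained by Chong [8] for conventional networks.

## 5 Conclusions

The bounded-depth theorem of Gelenbe, Mao and Li follows from the identity (5) and the two neuron responses in (6). The $s$ hidden layers in their construction serve to multiply $s$ factors one at a time. Once each hidden neuron receives all the inputs, linear combinations approximate these products, and the number of hidden layers falls to its least possible value of one.

The result concerns representation rather than numerical conditioning. The coefficients produced by (5) grow like $h^{-n}$, so an accurate network may have a large clamping constant and an output neuron close to saturation.

## Appendix: Proof of the Remarks

**Proof of Remark 1:** Insert $L-1$ layers of $s$ relay neurons after the input layer. Each relay has firing rate $1$, no exogenous arrivals, and a single incoming connection, excitatory and of weight $1$, from the corresponding neuron of the preceding layer. By (2), the $i$-th relay of every layer has $q=x_i$. The last relay layer can therefore replace the input layer in Lemma 2. The comment on strict stability in Section 2 applies to the relays as it does to the inputs. **Q.E.D.**

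**Proof of Remark 2:** Suppose that a network with no hidden layer approximates $f(X)=\cos(3\pi x_1)$ with error less than $1$. Restrict it to $X=(t,0,\dots,0)$. By (2) and (3), the average potential of each output neuron is a ratio of affine functions of $t$. Its denominator has no zero in $[0,1]$, because the potential is finite there.

In either model, $y$ is therefore a continuous rational function of $t$ whose numerator has degree at most $2$. But $y$ has the signs $+,-,+,-$ at $t=0,\frac13,\frac23,1$. Its numerator is thus a non-zero polynomial with at least three roots, a contradiction. **Q.E.D.**

**Proof of Remark 3:** In Lemma 1, use a common $h\le1/m$ for all the monomials of $P$, small enough that the resulting $F$ satisfies $\sup|f-F|<\epsilon$. Every weight vector which occurs has the form $h\beta$, where $\beta$ is a vector of $s$ non-negative integers with sum at most $m$. There are $\binom{m+s}{s}$ such vectors. Collect the terms having the same weight vector and apply Lemma 2. **Q.E.D.**
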